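\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}

\title{Clairvoyant Extra-Gradient without Error Propagation:\\
A Short Proof via Backward Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cevher, Piliouras, Sim and Skoulakis \cite{CPSS23} showed that \textit{Clairvoyant
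Extra-Gradient}, which replaces each step of the Proximal Point method by logarithmically
many iterations of a contraction, has near-optimal time-average convergence on general convex
domains and last-iterate convergence in the absence of constraints. We prove these results with
three short chains of inequalities. We view each iterate as an exact proximal step from a
slightly displaced point, and we treat the comparison point as one more iterate. All errors are
then absorbed by expanding a single square. The proof makes no distinction between bounded and
unbounded domains, needs only $\lceil\log_2 (4T)\rceil$ inner iterations for each of $T$ steps,
recovers the time-average bound of the Proximal Point method with no loss, and gives the
last-iterate rate under constraints as well.
\end{abstract}

\section{Introduction}
Let $\D_1\subseteq\R^n$ and $\D_2\subseteq\R^m$ be closed convex sets and let $f(x,y)$ be
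smooth, convex in $x$ and concave in $y$. We study the problem
\begin{equation}\label{eq:minmax}
\min_{x\in\D_1}\max_{y\in\D_2} f(x,y).
\end{equation}
A pair $(\hat x,\hat y)$ solves it with accuracy $\epsilon$ against the comparison point
$z=(x,y)\in\D:=\D_1\times\D_2$ if
\begin{equation}\label{eq:saddle}
f(\hat x,y)-\epsilon\le f(\hat x,\hat y)\le f(x,\hat y)+\epsilon .
\end{equation}
Write $F:=(\nabla_x f,-\nabla_y f)$ and let $[\cdot]_\D$ be the Euclidean projection onto $\D$.
The \textit{Proximal Point method} \cite{M70,R76} is the implicit recursion
\begin{equation}\label{eq:PP}\tag{PP}
z_t=[z_{t-1}-\gamma F(z_t)]_\D .
\end{equation}
Its time-average converges at rate $\mathcal O(1/T)$ and its last iterate at rate
$\mathcal O(1/\sqrt T)$. If $F$ is $L$-Lipschitz and $\gamma=1/(2L)$, then \eqref{eq:PP} asks for
the fixed point of a contraction, as Nemirovski observed \cite{N04}. The \textit{Clairvoyant
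Extra-Gradient method} (CEG) of Cevher et al.~\cite{CPSS23} iterates this contraction $k$ times
per step. Their main result is that both rates survive when $k$ is logarithmic in $T$ and in the
parameters of the problem. It comes in three parts: time-average convergence on bounded sets,
time-average convergence on unbounded sets, and last-iterate convergence on $\R^{n+m}$
\cite[Theorems 4.1, 5.2 and 6.2]{CPSS23}.

\subsubsection*{Our Contributions and Techniques}
We give one short proof of all three parts, for the same algorithm, step-size and output.

The analysis in \cite{CPSS23} follows a second sequence, the exact proximal points $p_t$ of
$z_{t-1}$. Each guarantee is proved for $p_t$ and then transferred to $z_t$. Moving the point
changes both arguments of $\ip{F(p_t)}{p_t-z}$, so the transfer requires bounds on the size of
$F$ and on how far the trajectory travels. On unbounded sets, obtaining these bounds is a large
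part of the work. Two observations let us do without the second sequence, the transfers and the
preliminary bounds.

The first is to put the error in the starting point of a step, as in backward error analysis. The
iterate $z_t$ is the \emph{exact} proximal point of a point within
$\norm{z_{t-1}-z_t}/(2T)$ of $z_{t-1}$ (Lemma~\ref{l:step}). Every inequality can therefore be
written at $z_t$ from the outset.

The second is to append the comparison point $z$ to the trajectory. Then $z_t-z$ is the sum of
the later steps of the path $z_0,\dots,z_T,z$, and $\sum_t\ip{F(z_t)}{z_t-z}$ is bounded by a sum
over pairs of steps. Up to the errors, this sum is the off-diagonal part of the square
$\norm{z_0-z}^2$, and half of the diagonal part pays for all the errors (Lemma~\ref{l:square}).

\begin{remark}
The kind of error we use is classical. Lemma~\ref{l:step} says that (CEG) meets the inequality in
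Rockafellar's criterion (B$'$) \cite{R76} with tolerance $1/(2T)$. The vector $g_t$ that certifies
this is the usual residual of a projection step, familiar from the methods of Tseng \cite{T00} and
of Solodov and Svaiter \cite{SS99}. Measuring errors against step lengths, and charging them to
the squared steps, is also done in \cite[Section 5]{CPSS23}, for the error $z_t-p_t$. What we add
is the use of the residual form for (CEG) and the sum over pairs in Lemma~\ref{l:square}.
\end{remark}

\subsubsection*{Our Results}
Let $k\ge\log_2(4T)$. Unlike the choices in \cite{CPSS23}, this does not depend on $L$, $F(z_0)$
or $\D$.
\begin{itemize}
\item In Section~\ref{s:average} we prove that the time-average satisfies
$f(\hat x,y)-f(x,\hat y)\le L\norm{z_0-z}^2/T$ for every $z=(x,y)\in\D$, whether or not $\D$ is
bounded and whether or not a solution exists. This gives Theorems 4.1 and 5.2 of \cite{CPSS23}.
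\item In Section~\ref{s:last} we prove that $\norm{F(z_T)}\le 12L\norm{z_0-z^\ast}/\sqrt T$ when
$\D=\R^{n+m}$ and $z^\ast$ is a solution, which is Theorem 6.2 of \cite{CPSS23}. We obtain it as
a special case of a bound for arbitrary $\D$.
\end{itemize}
The printed statements in \cite{CPSS23} contain a few slips, and we read them as the proofs given
there require. Appendix~\ref{s:statements} lists these points and shows that the corrections are
necessary. Our proofs do not depend on the appendix or on any lemma of \cite{CPSS23}.

\subsubsection*{Further Related Work}
\textbf{Time-Average Convergence:} For $k=2$, (CEG) is the Extra-Gradient method of Korpelevich
\cite{K76}. Its $\mathcal O(1/T)$ rate, which has no logarithmic overhead, is due to Nemirovski
\cite{N04}; see \cite{MS10,MOP20} for unbounded sets. Piliouras et al.~\cite{PSS22} used
logarithmically many contraction steps for learning in normal form games. Farina et
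al.~\cite{FKLL22} extended this to convex games, with a short analysis that also starts from the
optimality condition of the last inner step but assumes compact sets and a bounded operator. The
arguments of \cite{N04,FKLL22} control the points at which $F$ was last queried ($w_{k-1}$ below).
The theorems of \cite{CPSS23} concern the iterates $z_t=w_k$, so reaching them by that route again
takes a transfer from one sequence to another.

\smallskip
\noindent\textbf{Last-Iterate Convergence:} The steps of \eqref{eq:PP} are square-summable and
their lengths do not increase, which gives the rate $\mathcal O(1/\sqrt T)$ \cite{BL78,GPDO20}.
Section~\ref{s:last} follows this plan, as does \cite{CPSS23}. For Extra-Gradient, the rate was
proved in \cite{GPDO20,GLG22} without constraints and by Cai et al.~\cite{COZ22} with constraints.
Later proofs use explicit Lyapunov functions \cite{TN24,ULG25}. These results are for $k=2$.
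Pethick et al.~\cite{PXC23} obtain constrained last-iterate rates for a relaxed variant of (CEG),
also for some non-monotone operators, by comparing each step with the exact proximal step.

\section{Preliminaries}
Norms are Euclidean and $|\D|$ is the diameter of $\D$. The projection onto $\D$ is $1$-Lipschitz
and satisfies
\begin{equation}\label{eq:proj}
\ip{u-[u]_\D}{[u]_\D-z}\ge0\qquad\text{for all }u\in\R^{n+m},\ z\in\D .
\end{equation}

\begin{assumption}\label{as:main}
The function $f$ is differentiable, convex in $x$ and concave in $y$, and
$\norm{F(z)-F(z')}\le L\norm{z-z'}$ for all $z,z'\in\D$.
\end{assumption}

\noindent For $z=(x,y)$ and $z'=(x',y')$ in $\D$, the gradient inequalities of $f(\cdot,y')$ and
$f(x',\cdot)$ add up to
\begin{equation}\label{eq:gap}
f(x',y)-f(x,y')\le\ip{F(z')}{z'-z}.
\end{equation}
Adding \eqref{eq:gap} to its copy with $z$ and $z'$ exchanged shows that $F$ is
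\textit{monotone}: $\ip{F(z)-F(z')}{z-z'}\ge0$. A \textit{solution} of
Problem~\eqref{eq:minmax} is a point $z^\ast\in\D$ with $\ip{F(z^\ast)}{z-z^\ast}\ge0$ for all
$z\in\D$. By monotonicity, it satisfies
\begin{equation}\label{eq:minty}
\ip{F(z)}{z-z^\ast}\ge0\qquad\text{for all }z\in\D .
\end{equation}

\section{From Contraction Maps to Exact Proximal Steps}\label{s:step}
Algorithm~\ref{alg:CEG} is the method of \cite{CPSS23}. In Sections~\ref{s:step}--\ref{s:last},
$z_0,\dots,z_T$ are its iterates, $T\ge1$, and
\[
\gamma:=\frac1{2L},\qquad k\ge\log_2(4T),\qquad \delta:=\frac1{2T},\qquad d_t:=z_{t-1}-z_t .
\]

\begin{algorithm}[ht]
\caption{Clairvoyant Extra-Gradient \cite{CPSS23}}\label{alg:CEG}
\begin{algorithmic}[1]
\State \textbf{Input:} $z_0\in\D$
\For{$t=1,\dots,T$}
  \State $w_0\gets z_{t-1}$
  \State $w_j\gets[z_{t-1}-\gamma F(w_{j-1})]_\D$ for $j=1,\dots,k$
  \State $z_t\gets w_k$
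\EndFor
\end{algorithmic}
\end{algorithm}

\noindent The next lemma is all that we use about the algorithm. Inequality~\eqref{eq:vi} says
that $z_t$ is the exact proximal point of $z_t+g_t$. The method \eqref{eq:PP} itself has
$g_t=d_t$.

\begin{lemma}\label{l:step}
For each $t=1,\dots,T$ there is a vector $g_t$ such that
\begin{align}
\gamma\ip{F(z_t)}{z_t-z}&\le\ip{g_t}{z_t-z}\qquad\text{for all }z\in\D,\label{eq:vi}\\
\norm{g_t-d_t}&\le\delta\norm{d_t}.\label{eq:rel}
\end{align}
\end{lemma}
\begin{proof}
Let $u:=z_{t-1}-\gamma F(w_{k-1})$ and $g_t:=\gamma F(z_t)+u-z_t$. Since $z_t=[u]_\D$,
inequality~\eqref{eq:vi} is \eqref{eq:proj}. The vector $g_t-d_t=\gamma F(w_k)-\gamma F(w_{k-1})$
has norm at most $r/2$, where $r:=\norm{w_k-w_{k-1}}$. The map
$w\mapsto[z_{t-1}-\gamma F(w)]_\D$ is $\frac12$-Lipschitz and sends each $w_{j-1}$ to $w_j$, so
\[
2^{k-1}r\le\norm{w_0-w_1}\le\norm{d_t}+\norm{w_k-w_1}
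\le\norm{d_t}+\tfrac12\norm{w_{k-1}-w_0}\le\tfrac32\norm{d_t}+\tfrac12r .
\]
Thus $(2^k-1)\,r\le3\norm{d_t}$. As $2^k-1\ge3T$, we get $r/2\le\delta\norm{d_t}$.
\end{proof}

\section{Time-Average Convergence for Bounded and Unbounded Sets}\label{s:average}
In this section we show that the time-average $\hat z=(\hat x,\hat y):=\frac1T\sum_{t=1}^Tz_t$
obeys the usual bound for \eqref{eq:PP}, with the same constant.

\begin{theorem}\label{t:average}
For every $z=(x,y)\in\D$,
\[
f(\hat x,y)-f(x,\hat y)\le\frac1T\sum_{t=1}^T\ip{F(z_t)}{z_t-z}\le\frac{L\norm{z_0-z}^2}{T}.
\]
\end{theorem}

\noindent The first inequality follows from Jensen's inequality and \eqref{eq:gap} with $z'=z_t$.
The second is contained in the following lemma.

\begin{lemma}\label{l:square}
For every $z\in\D$,
\[
\frac1L\sum_{t=1}^T\ip{F(z_t)}{z_t-z}
\le\norm{z_0-z}^2-\frac12\Big(\sum_{t=1}^T\norm{d_t}^2+\norm{z_T-z}^2\Big).
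\]
\end{lemma}
\begin{proof}
Append the step $d_{T+1}:=z_T-z$, and let the summation indices $t,s$ on the right-hand sides
below range over $1,\dots,T+1$. Then $z_t-z=\sum_{s>t}d_s$ and $z_0-z=\sum_sd_s$. By
\eqref{eq:vi}, and then by \eqref{eq:rel} and $2ab\le a^2+b^2$,
\begin{align*}
\frac1L\sum_{t=1}^T\ip{F(z_t)}{z_t-z}\le2\sum_{t<s}\ip{g_t}{d_s}
&\le2\sum_{t<s}\ip{d_t}{d_s}+\delta\sum_{t<s}\big(\norm{d_t}^2+\norm{d_s}^2\big)\\
&=\norm[\Big]{\sum_sd_s}^2-(1-\delta T)\sum_s\norm{d_s}^2 ,
\end{align*}
because each index lies in exactly $T$ pairs. Finally, $\delta T=\frac12$.
\end{proof}

\noindent If a solution $z^\ast$ exists, put $R:=\norm{z_0-z^\ast}$. By \eqref{eq:minty},
Lemma~\ref{l:square} at $z=z^\ast$ gives
\begin{equation}\label{eq:energy}
\sum_{t=1}^T\norm{d_t}^2+\norm{z_T-z^\ast}^2\le2R^2 .
\end{equation}
It remains to put Theorem~\ref{t:average} in the two-sided form used in \cite{CPSS23}.

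\begin{corollary}\label{c:twosided}
For every $z=(x,y)\in\D$, the time-average satisfies \eqref{eq:saddle} with
$\epsilon=L|\D|^2/T$ if $\D$ is bounded, and with $\epsilon=L(\norm{z_0-z}^2+6R^2)/T$ if a
solution exists.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{t:average} at $(\hat x,y)$ and at $(x,\hat y)$. The squared distance from
$z_0$ to either point is at most $|\D|^2$, and also at most $\norm{z_0-z}^2+\norm{z_0-\hat z}^2$.
The condition on $k$ holds for every horizon $t\le T$, so \eqref{eq:energy} gives
$\norm{z_t-z^\ast}\le\sqrt2R$ for all such $t$. Hence
$\norm{z_0-\hat z}^2\le(1+\sqrt2)^2R^2\le6R^2$.
\end{proof}

\section{Last-Iterate Convergence}\label{s:last}
We now turn to $z_T$. The set $\D$ is still arbitrary.

\begin{theorem}\label{t:last}
Let $z^\ast$ be a solution and $R=\norm{z_0-z^\ast}$. Then
\[
\ip{F(z_T)}{z_T-z}\le\frac{12LR}{\sqrt T}\,\norm{z_T-z}\qquad\text{for all }z\in\D .
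\]
In particular, if $\D=\R^{n+m}$, the choice $z=z_T-F(z_T)$ gives
$\norm{F(z_T)}\le12LR/\sqrt T$.
\end{theorem}
\begin{proof}
By \eqref{eq:energy}, some $s\in\{1,\dots,T\}$ has $\norm{d_s}\le R\sqrt{2/T}$. We show that the
later steps are not much longer. For $1\le t<T$,
\[
\ip{g_{t+1}}{d_{t+1}}\le\gamma\ip{F(z_{t+1})}{d_{t+1}}\le\gamma\ip{F(z_t)}{d_{t+1}}
\le\ip{g_t}{d_{t+1}},
\]
where we used, in order, \eqref{eq:vi} at time $t+1$ with $z=z_t$, monotonicity, and
\eqref{eq:vi} at time $t$ with $z=z_{t+1}$. By \eqref{eq:rel}, the left end is at least
$(1-\delta)\norm{d_{t+1}}^2$ and the right end is at most $(1+\delta)\norm{d_t}\norm{d_{t+1}}$.
So $\norm{d_{t+1}}\le\frac{1+\delta}{1-\delta}\norm{d_t}$, and
\[
\norm{g_T}\le(1+\delta)\norm{d_T}\le\Big(\frac{1+\delta}{1-\delta}\Big)^{T}\norm{d_s}
\le4R\sqrt{2/T},
\]
since $(1+\delta)^T\le\sqrt e\le2$ and $(1-\delta)^T\ge1-\delta T=\frac12$. The theorem follows
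from \eqref{eq:vi} at time $T$, as $1/\gamma=2L$ and $8\sqrt2<12$.
\end{proof}

\appendix
\section{Comparison with the Printed Statements}\label{s:statements}
Here we account for the differences between our statements and those of \cite{CPSS23}. The
examples use $f(x,y)=\mu xy$ on $\R^2$, with $z^\ast=0$. Writing $z=x+iy$, we have
$F(z)=-i\mu z$, so Algorithm~\ref{alg:CEG} with any $k\ge1$ produces
\[
z_t=\lambda^tz_0,\qquad\lambda:=\sum_{j=0}^k(i\gamma\mu)^j .
\]

\noindent\textbf{Smoothness.} Assumption 2.2 of \cite{CPSS23} constrains only the dependence of
$\nabla_xf$ on $x$ and of $\nabla_yf$ on $y$. The proofs there, starting with Lemma 3.5, use that
$F$ is $L$-Lipschitz, as we do. This is needed: $\mu=4L$ meets the printed assumption, but
$|\lambda|\ge(2^{k+1}-1)/\sqrt5>1$ and the iterates diverge.

\smallskip
\noindent\textbf{The two-sided inequality.} The leftmost term in Theorems 4.1 and 5.2 of
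\cite{CPSS23} is printed as $f(x,\hat y)$. It stands for $f(\hat x,y)$, as in Equation (2) and
Theorem 3.2 of that paper.

\smallskip
\noindent\textbf{Bounded sets.} Theorem 4.1 of \cite{CPSS23} has $\epsilon=(L|\D|^2+1)/T$, and
its proof takes $2^k\ge5\max(L,1)|\D|^2T$. For $|\D|\ge1$ this implies our condition on $k$, so
Corollary~\ref{c:twosided} applies. On a very small set that choice of $k$ may fall below
$\log_2(4T)$, but it is covered too. For any $k\ge1$, the proof of Lemma~\ref{l:step} gives
\eqref{eq:vi} and $\norm{g_t-d_t}\le2^{-k}\norm{w_0-w_1}\le2^{-k}|\D|$. Expanding the square as
before gives $2\sum_{t=1}^T\ip{d_t}{z_t-z}\le\norm{z_0-z}^2$. Hence
\[
\sum_{t=1}^T\ip{F(z_t)}{z_t-z}\le L\norm{z_0-z}^2+2^{1-k}LT|\D|^2\le L|\D|^2+1 .
\]

\noindent\textbf{Unbounded sets.} With $\rho=\norm{z_0-z}$, Lemma 5.4 of \cite{CPSS23} bounds
$\sum_t\ip{F(z_t)}{z_t-z}$ by $\mathcal O(L\max(R,\rho)^2)$. Theorem 5.2, which is deduced from
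it, prints $\epsilon=L\max(R,\rho)^2/T$ without the $\mathcal O(\cdot)$. Our
Theorem~\ref{t:average} gives the constant $1$ for the sum and for the gap
$f(\hat x,y)-f(x,\hat y)$, and Corollary~\ref{c:twosided} gives the constant $7$ for the two-sided
form. In that form the constant $1$ is false. Take $T\ge4$, $\mu=\pi L/T$, $z_0=1$ and $z=0$, so
that $R=\rho=1$. Then $\lambda=e^{i\pi/(2T)}+\mathcal O(T^{-2})$ uniformly in $k$, so
$\hat z\to\int_0^1e^{i\pi s/2}\,ds=\frac2\pi(1+i)$ as $T\to\infty$. Therefore
$f(\hat x,\hat y)-f(0,\hat y)=(4/\pi+o(1))\,L/T$, which exceeds $L/T$ for large $T$.

\smallskip
\noindent\textbf{The last iterate.} Theorem 6.2 of \cite{CPSS23} prints
$\mathcal O(LR^2/\sqrt T)$, while its proof concludes with $\mathcal O(LR/\sqrt T)$, the bound of
our Theorem~\ref{t:last}. The latter implies the former for $R\ge1$. The former fails as $R\to0$
with $T$ fixed, since $\mu=L$ gives $|\lambda|\ge\frac12$ and so $\norm{F(z_T)}\ge2^{-T}LR$.

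\end{document}
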